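# On the microsupport of sheaves on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bishop–Phelps and Brøndsted–Rockafellar theorems can be read as statements about sheaf cohomology in degree 0. We extend their principle to all degrees, for complexes of sheaves that are bounded below. The microlocal Morse lemma, with approximate critical points in place of properness, holds on a normed space exactly when the space is complete and Asplund. On a Hilbert space, a change in degree $k$ in the cohomology of sublevel sets produces a nonzero $k$-th critical group after a perturbation whose gradient is small and has small Lipschitz constant. This gives Palais–Smale sequences with two-sided Morse index bounds for functionals that are merely $C^2$. On a Hilbert space the microsupport is also involutive in the sense of Poisson brackets, but it need not be a union of bicharacteristics.

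## 1. Introduction

Let $E$ be a real normed space with dual $E^*$, and let $K$ be a field. By a *sheaf* we mean a complex $F$ of sheaves of $K$-vector spaces on $E$ that is bounded below. For open sets $U\subset V$, we write $H^j(V,U)$ for the cohomology of $F$ on $V$ with supports in $V\setminus U$. The basic example is the constant sheaf $K_Z$ on a closed set $Z$. If $Z$ is locally contractible, $H^j(V,U)$ is then the singular cohomology of $(V\cap Z,U\cap Z)$.

The *critical groups* at $x$ of a function $\varphi$, continuous near $x$, are

$$C^j(\varphi,x)=\varinjlim_N H^j\big(N,\;N\cap\{\varphi<\varphi(x)\}\big),\tag{1.1}$$

where $N$ runs over the open neighborhoods of $x$. Call $\varphi$ a *test function* at $x$ if it is strictly differentiable there, that is, if the Lipschitz constant of $\varphi-\varphi'(x)$ on the ball $B(x,r)$ tends to $0$ with $r$.

Let $SS_k(F)$ be the norm closure in $E\times E^*$ of the set of pairs $(x,\varphi'(x))$, where $\varphi$ is a test function at $x$ and $C^j(\varphi,x)\ne0$ for some $j\le k$. The *microsupport* $SS(F)$ is the closure of the union of these sets. When the norm is Fréchet differentiable, $C^1$ test functions give the same sets (§3). In finite dimensions, therefore, these are the microsupport of Kashiwara and Schapira [11] and its truncations [9].

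For $F=K_Z$, the group $C^0(\varphi,x)$ is nonzero precisely when $x$ is a local minimum point of $\varphi$ on $Z$. Hence, for convex $Z$, the set $SS_0(K_Z)$ records the supporting hyperplanes of $Z$. For the epigraph of a convex function it records the subgradients. Bishop and Phelps [1] and Brøndsted and Rockafellar [4] showed that completeness alone makes these plentiful. We ask whether completeness does as much in higher degrees. Consider the following conditions, each required of every sheaf $F$ on $E$.

**(A)** If $\psi$ is of class $C^1$, $a<b$, $H^k(\{\psi<b\},\{\psi<a\})\ne0$ and $\epsilon>0$, then some $(x,\xi)\in SS_k(F)$ satisfies
$$a-\epsilon<\psi(x)<b,\qquad \|\xi-\psi'(x)\|<\epsilon .$$

**(B)** If $SS(F)\subset E\times\{0\}$, then $F$ is constant: its global cohomology maps isomorphically onto the cohomology of every stalk.

Condition (A) is a form of the microlocal Morse lemma. That lemma is proved in [11, Corollary 5.4.19] on finite-dimensional manifolds, for $\psi$ proper on the support of $F$, by an argument resting on compactness. In infinite dimensions, the case of $K_Z$ in degree $0$ belongs to the variational principles that grew out of [1] and [4], namely those of Ekeland [6], Stegall [15], Borwein and Preiss [3] and Fabian [7]. For constant coefficients there is also the metric critical point theory of [5]. It assumes that local deformations exist, whereas (A) involves only local cohomology.

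We shall prove that (A) holds if and only if $E$ is complete and Asplund, and that a Banach space satisfies (B) if and only if it is Asplund (Theorem 2). Recall that a Banach space is *Asplund* if its separable subspaces have separable duals; reflexive spaces are examples. The result rests on a version of the Brøndsted–Rockafellar lemma for cohomology classes, valid in every Banach space (Theorem 1).

On a Hilbert space we obtain two further results. First, if two $C^1$ functions vanish on the microsupport, so does their Poisson bracket (Theorem 3). Second, there is a smooth variational principle in each degree (Theorem 4). If $\psi$ is continuous and $H^k(\{\psi<b\},\{\psi<a\})\neq0$, then $C^k(\psi-h,x)\ne0$ for some point $x$ and some $h$ whose gradient is small and has small Lipschitz constant. No Palais–Smale or Fredholm condition is imposed.

The last result has a consequence in classical critical point theory. Following work of Lions [13], Fang and Ghoussoub [8] constructed Palais–Smale sequences with Morse index bounds, assuming Hölder continuity of the first two derivatives. A hypothesis of this kind remains in the later work [2]. For homological critical levels on a Hilbert space, mountain pass levels included, we show that $C^2$ suffices. We do not treat the other min-max families of [8].

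Two ideas are taken from the finite-dimensional theory: the use of open sets adapted to a cone [11], and the passage to the lowest nonvanishing degree, where a class has a support [10]. That theory does not carry over entirely. In §6 we exhibit a sheaf on Hilbert space whose microsupport is not a union of bicharacteristics. We do not know whether Theorem 3 holds in all reflexive spaces, or whether $h$ can be taken of class $C^2$ in Theorem 4.

## 2. Cohomology between two graphs

Represent $F$ by a complex $I$ of flabby sheaves, bounded below. Then $H^j(V,U)$ is the cohomology of the complex $I(V,U)$ of sections over $V$ that vanish on $U$. We shall use the excision identity $I(U\cup V,U)=I(V,U\cap V)$ and, for $W\subset U\subset V$, the exact sequence

$$H^{j-1}(U,W)\to H^j(V,U)\to H^j(V,W)\to H^j(U,W).\tag{2.1}$$

**LEMMA 1.** *Let $(V_i)$ be a nonempty family of open sets containing the open set $U$, closed under finite intersections, with union $V$. If $H^q(V_i,U)=0$ for all $i$ and all $q<j$, then $H^j(V,U)\to\prod_i H^j(V_i,U)$ is injective.*

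PROOF. The sections of $I$ supported in $E\setminus U$ form a complex of flabby sheaves, and flabby sheaves have no higher Čech cohomology for any open cover. We thus have a spectral sequence
$$E_1^{p,q}=\prod H^q(V_{i_0}\cap\dots\cap V_{i_p},U)\Longrightarrow H^{p+q}(V,U).$$
It converges because $I$ is bounded below. In total degree $j$, all the terms with $p>0$ vanish. ∎

Now fix a continuous function $\psi$ on $E$. For continuous functions $g,g_0,g_1$, put
$$U(g)=\{\psi<g\},\qquad H^j[g_1,g_0]=H^j\big(U(g_1),\,U(g_1)\cap U(g_0)\big).$$
The set $\{g_0\le\psi<g_1\}$ is the *band* of the pair $(g_1,g_0)$. If it is empty, these groups vanish. We write $\vee$ and $\wedge$ for maximum and minimum. By excision, $H^j[g_1,g_0]=H^j[g_1\vee g_0,g_0]$.

**LEMMA 2.** *Let $g$ be $\rho$-Lipschitz on $E$, with Lipschitz constant less than $\rho$ near $x$. Put $c_s(y)=g(x)+s-\rho\|y-x\|$. Then the sets $\{g<c_s\}$ shrink to $x$ as $s\downarrow0$. If $\psi(x)=g(x)$, then*
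$$C^j(\psi-g,x)=\varinjlim_{s\downarrow0}H^j[c_s,g].$$

PROOF. The function $g-c_0$ is nondecreasing along rays from $x$, and near $x$ it is at least a positive multiple of $\|y-x\|$. This gives the first assertion. If $\psi(x)=g(x)$, the bands of the pairs $(c_s,g)$ consequently form a base of neighborhoods of $x$ in the closed set $\{\psi\ge g\}$. The formula follows by excision. ∎

We also record a criterion for vanishing. Let $F=K_Z$, with $Z$ locally contractible, and let $x\in Z$. Suppose there are $v\in E$ and $c>0$ such that

$$y+tv\in Z,\qquad \varphi(y+tv)\le\varphi(y)-ct\tag{2.2}$$

for all $y\in Z$ near $x$ and all small $t\ge0$. Then every $C^j(\varphi,x)$ is zero. Indeed, given $N$, these translations deform the pair belonging to a much smaller neighborhood into $N\cap Z\cap\{\varphi<\varphi(x)\}$. The corresponding restriction map in (1.1) is therefore zero.

## 3. Existence of critical points

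The next lemma replaces a cohomology class by a single Lipschitz function, to which the usual variational principles apply.

**LEMMA 3.** *Let $E$ be a Banach space, $\psi$ continuous, $\Omega$ open and $\epsilon>0$. Call $(g_1,g_0)$ admissible if both functions have Lipschitz constant less than $\epsilon$ on $E$ and the band lies in $\Omega$. Suppose that $H^k[g_1,g_0]\ne0$ for some admissible pair. Then there exist $j\le k$, numbers $0<\delta<\rho<\epsilon$, a Lipschitz function $h$, and a point $\bar x$ with an open neighborhood $D$, such that:*

(a) *$h(y)\ge h(\bar x)-\delta\|y-\bar x\|$ for all $y$;*

(b) *if $x\in D$, if $u$ has Lipschitz constant less than $\rho$ near $x$, and if $h-u$ has a local minimum at $x$, then $x\in\Omega$ and $C^j(\psi-u,x)\ne0$.*

*If in addition $E$ is Asplund and $\psi$ is $C^1$, then*

(c) *some $(x,\xi)\in SS_k(F)$ has $x\in\Omega$ and $\|\xi-\psi'(x)\|<\epsilon$.*

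PROOF. Since $F$ is bounded below, there is a least $j$ for which some admissible pair has $H^j[g_1,g_0]\ne0$. Fix such a pair, with $g_0\le g_1$, and a nonzero class $\alpha$ in this group. Choose $\delta<\rho<\epsilon$ with $\delta$ greater than the Lipschitz constants of $g_0$ and $g_1$.

Let $\mathcal G$ be the set of $\rho$-Lipschitz functions $g$ such that $g_0\le g\le g_1$ and $\alpha$ restricts to zero in $H^j[g,g_0]$. This set contains $g_0$ and is closed under $\wedge$. Put $h=\sup\mathcal G$, so that $U(h)$ is the union of the sets $U(g)$. All the pairs $(g,g_0)$ are admissible. By the minimality of $j$ and Lemma 1, we have $h\in\mathcal G$. Hence the open set $D=\{h<g_1\}$ is nonempty.

Take $z\in D$. Since $h\ge g_0$, the closed set
$$\{y\mid h(y)+\delta\|y-z\|\le h(z)\}$$
is bounded. The ordering argument of [4], in the form of Ekeland's principle [6], gives a point $\bar x$ of this set satisfying (a). It lies in $D$, because
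$$h(\bar x)\le h(z)-\delta\|\bar x-z\|<g_1(z)-\delta\|\bar x-z\|\le g_1(\bar x).$$

To prove (b), normalize $u$ so that $u(x)=h(x)$, and extend it from a small ball to $E$ without increasing its Lipschitz constant. The function $g=u\wedge h$ agrees with $u$ near $x$, and Lemma 2 applies to it. Let $c_s$ be as in that lemma.

For small $s>0$ we have $c_s\le g_1$. The function $h\vee c_s$ exceeds $h$ at $x$, so it is not in $\mathcal G$. Thus $\alpha$ has nonzero restriction to $H^j[h\vee c_s,g_0]$. By (2.1), $\alpha$ is the image of a class $\beta\in H^j[g_1,h]$. It follows that the restriction
$$\beta_s\in H^j[h\vee c_s,h]=H^j[c_s,h]$$
is nonzero for all small $s$.

In particular, the bands $\{h\le\psi<c_s\}$ are nonempty. They lie in the sets $\{g<c_s\}$, which shrink to $x$, so $\psi(x)=h(x)$. Therefore $x$ is in the band of $(g_1,g_0)$, and so in $\Omega$. For small $s$ the pair $(h\wedge c_s,g)$ is then admissible. The first term of the exact sequence
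$$H^{j-1}[h\wedge c_s,g]\to H^j[c_s,h]\to H^j[c_s,g]$$
vanishes by the minimality of $j$. The images of the $\beta_s$ are thus nonzero, and they are compatible as $s$ decreases. By Lemma 2 they define a nonzero element of $C^j(\psi-u,x)$.

For (c) we use Fabian's sum rule [7]. It says that if a sum of two Lipschitz functions on an Asplund space has a minimum at $\bar x$, then the two functions have Fréchet subgradients, at points arbitrarily near $\bar x$, whose sum is arbitrarily small. Applied to (a), it yields $x\in D$ and $\zeta\in E^*$ with $\|\zeta\|<\rho$ and
$$h(y)\ge h(x)+\zeta(y-x)-m(\|y-x\|)\,\|y-x\| .$$
Here $m$ can be taken continuous and nondecreasing, with $m(0)=0$. Put
$$\omega(t)=\int_0^{2t}m(r)\,dr\ge t\,m(t),\qquad u(y)=\zeta(y)-\omega(\|y-x\|).$$
Then $u$ is a test function at $x$ with derivative $\zeta$, and (b) gives $(x,\psi'(x)-\zeta)\in SS_k(F)$. ∎

**THEOREM 1.** *Let $E$ be a Banach space, $\psi$ continuous, $a<b$, and $A$ a nonempty subset of $\{\psi<b\}$. Suppose a class in $H^k(\{\psi<b\},\{\psi<a\})$ has nonzero restriction to $H^k(V,\{\psi<a\})$ for every open $V$ with $A\cup\{\psi<a\}\subset V\subset\{\psi<b\}$. Let $\epsilon>b-a$ and $\lambda>0$. Then there are $j\le k$, $0<\delta<\epsilon/\lambda$ and a point $x$ such that*

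$$\operatorname{dist}(x,A)<\lambda,\qquad b-\epsilon<\psi(x)<b,\tag{3.1}$$

*and $C^j(\psi+\delta\|\cdot-x\|,\,x)\ne0$.*

*If $E$ is Asplund and $\psi$ is $C^1$, there is also a pair $(x,\xi)\in SS_k(F)$ satisfying (3.1) and $\|\xi-\psi'(x)\|<\epsilon/\lambda$.*

PROOF. Let $\Omega$ be defined by (3.1), and put
$$g_0=a,\qquad g_1=a\vee\big(b-(b-a)\operatorname{dist}(\cdot,A)/\lambda\big).$$
Then $H^k[g_1,g_0]\neq0$ by hypothesis. Apply Lemma 3 with $\epsilon/\lambda$ in place of $\epsilon$, taking $u=-\delta\|\cdot-\bar x\|$ in (b). ∎

REMARK 1. Let $Z$ be closed and convex, $\psi\in E^*$, and $z\in Z$ with $\psi(z)<\inf_Z\psi+\epsilon$. Take $F=K_Z$, $k=0$, $a=\inf_Z\psi$, $\psi(z)<b<a+\epsilon$ and $A=\{z\}$. Theorem 1 and the separation theorem give a support point within $\lambda$ of $z$, with a support functional within $\epsilon/\lambda$ of $\psi$. This is the lemma of [4] for the indicator function of $Z$.

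REMARK 2. Let $E$ be a Banach space, and let an open set $O\subset E\times E^*$ meet $SS_k(F)$. *Then the hypothesis of Lemma 3 holds, in some degree at most $k$, with $\psi=\xi$ linear and $\Omega\times B(\xi,\epsilon)\subset O$.*

Indeed, $O$ contains a pair $(x,\xi)$ coming from a test function $\varphi$ with $C^j(\varphi,x)\ne0$, $j\le k$. Choose $\Omega\ni x$ and $\epsilon$ accordingly. Extend $g=\xi-\varphi+\varphi(x)$ from a small ball to $E$ with Lipschitz constant less than $\epsilon/2$. By Lemma 2 with $\rho=\epsilon/2$, the pair $(c_s,g)$ is admissible and has $H^j[c_s,g]\ne0$ for small $s$.

If the norm is Fréchet differentiable, then $E$ is Asplund and the function $u$ constructed for (c) is $C^1$. So $C^1$ test functions suffice in that case, as stated in §1.

## 4. The Morse lemma and involutivity

**THEOREM 2.** *A normed space satisfies* (A) *if and only if it is complete and Asplund. A Banach space satisfies* (B) *if and only if it is Asplund.*

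PROOF. Necessity is shown by the first two examples of §6. Let $E$ be an Asplund Banach space. Condition (A) follows from Theorem 1 with $A=\{\psi<b\}$, with the $\epsilon$ of that theorem slightly greater than $b-a$, and with $\lambda$ large.

For (B), suppose that $SS(F)\subset E\times\{0\}$, and fix $z\in E$. We claim that $H^*(B(z,b),B(z,a))=0$ whenever $0<a<b$. Otherwise Theorem 1 gives $x\ne z$ and $\delta<1$ such that
$$\varphi=\|\cdot-z\|+\delta\|\cdot-x\|$$
has a nonzero critical group at $x$. Near $x$, this Lipschitz function increases at a uniform rate in the direction $v=x-z$. Write $E=Y\oplus\mathbb Rv$, with coordinates $(y,t)$. Near $x$, the set $\{\varphi<\varphi(x)\}$ has the form $\{t<g(y)\}$, with $g$ Lipschitz on $Y$.

Renorm $E$ by $M\|y\|+|t|$, with $M$ so large that $g$ has Lipschitz constant less than $1/2$. Apply Lemma 2 with $\psi=t$ and $\rho=1/2$, and then Lemma 3(c) with $\Omega=E$ and $\epsilon=1$. We obtain a point of $SS(F)$ whose covector is at distance less than $1$ from the norm-one functional $t$. That covector is nonzero, a contradiction.

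Lemma 1 now gives $H^*(E,B(z,a))=0$. Letting $a\downarrow0$ proves (B). ∎

On a Hilbert space we identify $E^*$ with $E$ and put
$$\{P,Q\}=\langle P_\xi,Q_x\rangle-\langle P_x,Q_\xi\rangle .$$
In finite dimensions the next theorem is due to Kashiwara, Monteiro Fernandes and Schapira [10], who reduce it to a theorem of Bony on closed sets. Here we use conjugate functions together with Stegall's principle [15], in the following form. If $f$ is continuous on a Hilbert space and $f(y)\ge c\|y\|-C$ with $c>0$, then $f-\zeta$ attains its minimum for a dense set of $\zeta$ in $B(0,c)$.

**THEOREM 3.** *Let $E$ be a Hilbert space, and let $P,Q$ be $C^1$ functions on an open set $O\subset E\times E^*$. If $P$ and $Q$ vanish on $O\cap SS_k(F)$, so does $\{P,Q\}$. The same holds for $SS(F)$.*

PROOF. The last assertion follows from the first by continuity. If the first fails, we can shrink $O$ so that it still meets $SS_k(F)$ and $\{P,Q\}$ has no zero in it. Take $\xi,\Omega,\epsilon$ from Remark 2, and then $h,\bar x,D,\delta,\rho$ from Lemma 3.

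Fix $\delta<\delta_1<\rho$ and put $w(y)=\delta_1(\kappa^2+\|y-\bar x\|^2)^{1/2}$, where $\kappa>0$. By (a) and Stegall's principle, $h+w-\zeta_0$ has a minimum point $y_0$ for certain arbitrarily small $\zeta_0$. Comparison with $\bar x$ gives
$$(\delta_1-\delta-\|\zeta_0\|)\,\|y_0-\bar x\|\le\delta_1\kappa .$$
We may thus arrange that $y_0\in D$ and $\delta_1+\|\zeta_0\|<\rho$. Translate so that $y_0=0$, and put
$$u=\zeta_0-w-\|\cdot\|^2,\qquad f=h-u-(h-u)(0).$$
Then $u$ is smooth, $\|u'(0)\|<\rho$, $f(0)=0$ and $f(y)\ge\|y\|^2$.

If $f-\zeta$ has a minimum at $y$, then $\|y\|\le\|\zeta\|$. For small $\zeta$, Lemma 3(b) therefore gives
$$\Phi(y,\zeta):=(y,\ \xi-u'(y)-\zeta)\in O\cap SS_k(F).$$
This applies in particular to $y=\zeta=0$. Since $u''$ is symmetric, we have $\{P\circ\Phi,Q\circ\Phi\}=-\{P,Q\}\circ\Phi$. Write the differentials of $P\circ\Phi$ and $Q\circ\Phi$ at the origin as
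$$\langle p,y\rangle+\langle p_1,\zeta\rangle,\qquad \langle q,y\rangle+\langle q_1,\zeta\rangle .$$

The conjugate function $f^*$ is finite, convex and continuous. For a dense set of $\zeta$ a minimum point $y$ as above exists, and it is a subgradient of $f^*$ at $\zeta$. Given $\theta>0$, the equation $P\circ\Phi(y,\zeta)=0$ shows that
$$f^*(\zeta+tp)-f^*(\zeta)\ge t\langle p,y\rangle\ge-t\langle p_1,\zeta\rangle-\theta|t|\,\|\zeta\|$$
for all real $t$, provided $\zeta$ is small enough. The inequality between the outer terms extends by continuity to all small $\zeta$.

Hence the derivative of $f^*$ along $p$, wherever it exists, is $-\langle p_1,\zeta\rangle+o(\|\zeta\|)$. Integration along two segments parallel to $p$ yields
$$f^*(sp+sq)-f^*(sp)-f^*(sq)+f^*(0)=-s^2\langle p_1,q\rangle+o(s^2).$$
By symmetry, the left side also equals $-s^2\langle q_1,p\rangle+o(s^2)$. Thus $\langle p_1,q\rangle=\langle p,q_1\rangle$. This says that $\{P,Q\}$ vanishes at $\Phi(0,0)\in O$, a contradiction. ∎

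## 5. A smooth variational principle in each degree

In this section $E$ is a Hilbert space. Let $\mathcal H_\kappa$ be the set of bounded functions $h$ on $E$ for which both $\tfrac\kappa2\|\cdot\|^2+h$ and $\tfrac\kappa2\|\cdot\|^2-h$ are convex. These are the bounded $C^1$ functions with $\kappa$-Lipschitz gradient. If $a\le h\le b$, the inequality $h(y+v)\ge h(y)+\langle h'(y),v\rangle-\tfrac\kappa2\|v\|^2$ gives

$$\|h'(y)\|\le\sqrt{2\kappa(b-a)}.\tag{5.1}$$

The envelope in the next lemma is of the kind used by Lasry and Lions [12].

**LEMMA 4.** *Let $\kappa>0$, and let $g\ne w$ belong to $\mathcal H_\kappa$, with $0\le g\le w\le s$. Then there is $\hat g\in\mathcal H_\kappa$ with $g\le\hat g\le w$ such that $\{g<\hat g\}$ is nonempty and has diameter at most $6\sqrt{2s/\kappa}$.*

PROOF. Put $R=\sqrt{2s/\kappa}$, and choose $z$ with $g(z)<w(z)$. Let $u=m-\tfrac\kappa2\|\cdot-z_1\|^2$ be tangent to $w$ at $z$. Then $u\le w\le s$, so $u\le0$ outside $B(z_1,R)$. Put $v=g\vee u$.

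Call a function $c+\tfrac\kappa2\|\cdot-y_1\|^2$ a *paraboloid*, and let $\hat g$ be the infimum of the paraboloids lying above $v$. The paraboloids tangent to $w$ are among these, so $v\le\hat g\le w$. In particular $\hat g(z)>g(z)$.

The function $\tfrac\kappa2\|\cdot\|^2-\hat g$ is convex, being a supremum of affine functions. Next, $\tfrac\kappa2\|\cdot\|^2+v$ is convex. Hence, if $P_1,P_2$ are paraboloids above $v$ and $e\in E$, then
$$y\mapsto\tfrac12\big(P_1(y+e)+P_2(y-e)+\kappa\|e\|^2\big)$$
is another paraboloid above $v$. Taking infima gives $2\hat g(y)\le\hat g(y+e)+\hat g(y-e)+\kappa\|e\|^2$. Thus $\hat g\in\mathcal H_\kappa$.

Finally, let $\|y-z_1\|>3R$, and let $P=c+\tfrac\kappa2\|\cdot-y_1\|^2$ be tangent to $g$ at $y$. Since $P\ge g\ge0$ and $P(y)\le s$, we have $c\ge0$ and $\|y-y_1\|\le R$. Therefore $P\ge s\ge u$ on $B(z_1,R)$. So $P\ge v$ everywhere, and $\hat g(y)=g(y)$. ∎

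The following proof combines Zorn's lemma, as in [4], with a summable sequence of corrections, as in [3].

**THEOREM 4.** *Let $F$ be a sheaf on a Hilbert space, $\psi$ a continuous function, and $a<b$. Suppose that $H^k(\{\psi<b\},\{\psi<a\})\ne0$. Then for every $\kappa>0$ there are a function $h\in\mathcal H_\kappa$ with $a\le h<b$ and a point $x$ such that*
$$\psi(x)=h(x),\qquad C^k(\psi-h,x)\ne0 .$$

PROOF. Let $\sigma\in I^k(U(b),U(a))$ be a cocycle representing a nonzero class. For continuous $h$ with $a\le h\le b$, a *primitive over* $h$ is a section $\tau\in I^{k-1}(U(h),U(a))$ with $d\tau=\sigma$ on $U(h)$. Call $(h,\tau,\hat h)$ *obstructed* if $h\le\hat h\le b$ and $\tau$ is a primitive over $h$ with no extension to a primitive over $\hat h$.

Take constants $a=a_0<a_1<\cdots$ tending to $b$, and try to extend the zero primitive over each in turn. This must fail at some stage, since otherwise the extensions would glue to a primitive over $b$. So there is an obstructed triple $(h_0,\tau_0,\hat h_0)$ in which $h_0$ and $\hat h_0$ are constants less than $b$.

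Put $\kappa_n=2^{-n}\kappa$ and $\mu_n=\kappa-\kappa_n$. We construct obstructed triples $(h_n,\tau_n,\hat h_n)$, $n\ge1$, such that $h_n,\hat h_n\in\mathcal H_{\mu_n}$, $\tau_n$ extends $\tau_{n-1}$, and

$$h_{n-1}\le h_n\le\hat h_n\le\hat h_{n-1},\qquad \hat h_n-h_n\le\tfrac1n,\qquad \operatorname{diam}\{h_n<\hat h_n\}\le\tfrac1n.\tag{5.2}$$

Given the triple of index $n-1$, put $w=(\hat h_{n-1}-h_{n-1})/M$. Take the integer $M$ so large that $w\in\mathcal H_{\kappa_n}$, and that $s=\sup w$ satisfies $s\le1/n$ and $6\sqrt{2s/\kappa_n}\le1/n$. Extend $\tau_{n-1}$ over $h_{n-1}+iw$, for $i=1,2,\dots$, as long as possible. We reach an obstructed triple $(l,\tau,l+w)$, with $l=h_{n-1}+iw$ for some $0\le i<M$. By convexity, $l\in\mathcal H_{\mu_{n-1}}$.

Consider the pairs $(g,\tau')$ in which $g\in\mathcal H_{\kappa_n}$, $0\le g\le w$, and $\tau'$ is a primitive over $l+g$ extending $\tau$. Order them by increase of $g$ and extension of $\tau'$. The supremum of the functions in a chain is their pointwise limit, so it belongs to $\mathcal H_{\kappa_n}$. The primitives in the chain glue on the union of their domains. Zorn's lemma therefore gives a maximal pair $(g,\tau_n)$, and $g\ne w$.

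Take $\hat g$ from Lemma 4, and put $h_n=l+g$ and $\hat h_n=l+\hat g$. The new triple is obstructed by maximality, and it has the required properties.

Let $h=\lim h_n\in\mathcal H_\kappa$, and glue the $\tau_n$ to a primitive $\tau_\infty$ over $h$. The bands $B_n=\{h_n\le\psi<\hat h_n\}$ are nonempty, since the triples are obstructed. By (5.2) they are nested and their diameters tend to zero. By completeness their closures have a common point $x$, and $\psi(x)=h(x)<b$.

Using flabbiness, extend $\tau_\infty$ to a section $\tilde\tau$ over $U(b)$. The cocycle $\sigma-d\tilde\tau$ vanishes on $U(h)$, so it defines an element of $C^k(\psi-h,x)$. Suppose this element is zero. Then on some open neighborhood $N\subset U(b)$ of $x$ we have
$$\sigma-d\tilde\tau=d\theta,\qquad \theta\in I^{k-1}(N,N\cap U(h)).$$
Extend $\theta$ by zero to $N\cup U(h)$. On that set $\tilde\tau+\theta$ extends $\tau_\infty$ and has differential $\sigma$. But for large $n$,
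$$U(\hat h_n)=U(h_n)\cup B_n\subset U(h)\cup N .$$
So $\tau_n$ extends over $\hat h_n$, a contradiction. ∎

**COROLLARY.** *Let $f$ be a $C^2$ function on a Hilbert space, and let $a<b$. Suppose that the singular cohomology group $H^k(\{f<b\},\{f<a\};K)$ is nonzero. Then for every $\epsilon>0$ there is a point $x$ with $a\le f(x)<b$ and $\|f'(x)\|<\epsilon$ such that:*

(i) *$f''(x)+\epsilon\,\mathrm{Id}$ is not negative definite on any subspace of dimension $k+1$;*

(ii) *$f''(x)-\epsilon\,\mathrm{Id}$ is not positive semidefinite on any closed subspace of codimension less than $k$.*

PROOF. Apply Theorem 4 to the constant sheaf, with $\kappa<\epsilon$ and $2\kappa(b-a)<\epsilon^2$. Put $\varphi=f-h$, and translate so that $x=0$. Criterion (2.2) forces $\varphi'(0)=0$, so (5.1) gives $\|f'(0)\|<\epsilon$. It remains to show that $C^k(\varphi,0)$ vanishes if (i) or (ii) fails.

In each case we split $E=E_1\oplus E_2$, with coordinates $(v,y)$. We consider arbitrarily small products of open balls $N=B_1\times B_2$, and put $W=N\cap\{\varphi<0\}$.

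Suppose (i) fails on $E_1$. Near $0$, the function $\varphi$ is strictly concave in $v$, and $\varphi(\cdot,0)$ has its maximum at $0$. The maximum point $m(y)$ of $\varphi(\cdot,y)$ on a small closed ball depends continuously on $y$. After the homeomorphism $(v,y)\mapsto(v+m(y),y)$ we may assume $m=0$. Given $B_1$, of radius $r$, choose $B_2$ so small that $\varphi<0$ on the shell $N\cap\{\|v\|\ge r/2\}$.

Let $N'=N\cap\{v\ne0\}$. Moving $v$ radially outward retracts both $N'$ and $N'\cap W$ onto the shell by deformation. Hence $H^*(N'\cup W,W)=H^*(N',N'\cap W)=0$, and so $H^*(N,W)=H^*(N,N'\cup W)$. The last pair is the product
$$(B_1,\,B_1\setminus\{0\})\times(B_2,\,B_2\cap\{\varphi(0,\cdot)<0\}).$$
Since $\dim E_1=k+1$, it has no cohomology in degree $k$.

Suppose (ii) fails on $E_2$. Then $\varphi$ is convex in $y$ near $0$, so $W$ is an open set with convex fibers over its projection $G\subset B_1$. A partition of unity gives a continuous section, and the projection is a homotopy equivalence. Thus $H^k(N,W)=H^k(B_1,G)$. This group is zero, because $G$ is open and $\dim E_1<k$. ∎

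REMARK 3. Let $c=\inf_\gamma\max_\gamma f$, taken over the paths joining two points at which $f<c$. The two points lie in different components of $\{f<c\}$, and in the same component of $\{f<c+\epsilon\}$. So the Corollary applies with $k=1$ at every mountain pass level of a $C^2$ function on a Hilbert space.

## 6. Counterexamples

**Incomplete spaces.** Let $z$ lie in the completion of $E$ but not in $E$. Take $\psi\in E^*$ and $v\in E$ of norm one, with $\psi(v)>3/4$. For each $n\in\mathbb Z$, choose $z_n\in E$ within $2^{-n}/100$ of $z+2^{-n}v$. The polygonal line $Z$ through these points is closed in $E$. Along it $\psi$ increases at a rate greater than $1/2$, and $\psi$ maps $Z$ homeomorphically onto $(\psi(z),\infty)$.

A test function at $x\in Z$ with $\|\varphi'(x)-\psi\|<1/2$ is strictly monotone along $Z$ near $x$. Its critical groups for $K_Z$ therefore vanish. Yet $H^0(\{\psi<b\},\{\psi<\psi(z)\})\ne0$ for $b>\psi(z)$. So (A) fails.

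The other two examples are epigraphs. Let $E=Y\times\mathbb R$ and $F=K_Z$, where $Z=\{t\ge f(y)\}$ and $f$ is $R$-Lipschitz. Let $\varphi$ be a test function at $x\in Z$ with derivative $(\eta,\tau)\ne0$. By (2.2), its critical groups vanish if $x$ is interior to $Z$. They also vanish if $R\tau<\|\eta\|$, as one sees from a suitable direction $(v,1)$ with $R\|v\|\le1$.

In the remaining case $x=(y_0,f(y_0))$ and $\tau>0$. By the implicit function theorem, $\{\varphi<\varphi(x)\}$ agrees near $x$ with $\{t<u(y)\}$, where $u$ is a test function at $y_0$ with $u(y_0)=f(y_0)$ and derivative $-\eta/\tau$. Vertical projection gives

$$C^j(\varphi,x)=\varinjlim_B H^j\big(B,\;B\cap\{f<u\};K\big),\tag{6.1}$$

where $B$ runs over the balls about $y_0$.

**Banach spaces that are not Asplund.** For such a space $E=Y\times\mathbb R$, the factor $Y$ is not Asplund either. By the Namioka–Phelps characterization [14] and rescaling, there is a nonempty bounded set $S\subset Y^*$ whose nonempty relatively weak\* open subsets all have diameter greater than $6$. It has the following property.

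(6.2) *Given $d\in S$, a finite-dimensional subspace $L\subset Y^*$, a compact subset of $Y$ and $\theta'>0$, there are $e\in S$ and a unit vector $v$ annihilated by $L$ such that $(e-d)(v)>1$ and $|e-d|<\theta'$ on the compact set.*

To see this, take a net $e_\alpha$ in $S$ converging weak\* to $d$, with $\|e_\alpha-d\|>3$. The convergence is uniform on compact sets. Suppose that along a subnet $\|e_\alpha-d-l_\alpha\|\le1$ with $l_\alpha\in L$. We may assume $l_\alpha\to l$. Then $\|l\|\le1$, so $\limsup\|e_\alpha-d\|\le2$, which is false. Hence eventually $\operatorname{dist}(e_\alpha-d,L)>1$. This distance is the norm of $e_\alpha-d$ on the subspace annihilated by $L$, and (6.2) follows.

Put
$$p(y)=\sup_{d\in S}d(y),\qquad R=\sup_{d\in S}\|d\|,\qquad f=-\arctan p .$$
We shall prove that *$SS(K_Z)=Z\times\{0\}$.* The sheaf $K_Z$ is not constant, and $H^0(\{t<2\},\{t<-2\})\ne0$. So (B) fails, and (A) fails even with $SS$ in place of $SS_k$.

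In (6.1) we have $\{f<u\}=W:=\{p>w\}$ near $y_0$, where $w=-\tan u$ is a test function with $w(y_0)=p(y_0)$. Let $\zeta=w'(y_0)$, and fix $n\ge0$. Take any $r$ so small that $w-\zeta$ has Lipschitz constant at most $1/(4n+4)$ on $B(y_0,3r)$. Then take $r'<r$ with $(R+\|\zeta\|)r'<r/8$.

We show that $W$ meets $B(y_0,3r)$, and that every continuous map $\gamma$ of a compact polyhedron $T$ of dimension at most $n$ into $W\cap B(y_0,r')$ is null-homotopic in $W\cap B(y_0,3r)$. Since $n$ is arbitrary and $K$ is a field, all the groups (6.1) then vanish.

Choose an open cover $T_1,\dots,T_m$ of $T$ of multiplicity at most $n+1$, elements $d_i\in S$, and $\theta>0$, such that $d_i>w+\theta$ on $\gamma(T_i)$. Choose also $d_0\in S$ with $d_0(y_0)>w(y_0)-r/16$.

Apply (6.2) to $d_0,\dots,d_m$ in turn, obtaining $e_i$ and $v_i$. At each step let $L$ be spanned by $\zeta$, all the $d_l$, and the earlier $e_l$. Let the compact set consist of $\gamma(T)$, $y_0$ and the earlier $v_l$. Then
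$$\zeta(v_i)=0,\qquad e_i(v_i)>1,\qquad |e_i(v_l)|<\theta'\quad(l\ne i),$$
and $|e_i-d_i|<\theta'$ on $\gamma(T)\cup\{y_0\}$.

Let $(\chi_i)$ be a partition of unity subordinate to the cover, and put $v(z)=\sum_{i=1}^m\chi_i(z)v_i$. First move $\gamma(z)$ along
$$y=\gamma(z)+s\,(v(z)+v_0),\qquad 0\le s\le r .$$
For an index $i$ with $\chi_i(z)\ge1/(n+1)$, we have
$$e_i(y)-w(y)\ge\theta-(1+2r)\theta'+\frac{s}{n+1}-\frac{2s}{4n+4}.$$
Then contract to the point $y_0+rv_0$ along
$$y=y_0+rv_0+s\,(\gamma(z)-y_0+r\,v(z)),\qquad 1\ge s\ge0 .$$
Here
$$e_0(y)-w(y)\ge r-\frac r{16}-(1+r)\theta'-(R+\|\zeta\|)r'-\frac{3r}4\ge\frac r{16}-(1+r)\theta' .$$
For small $\theta'$ both lower bounds are positive, so both homotopies stay in $W\cap B(y_0,3r)$. The last estimate, at $s=0$, also gives $y_0+rv_0\in W$ when $T$ is empty. This completes the proof of Theorem 2.

**A bicharacteristic that leaves the microsupport.** In finite dimensions, if a $C^2$ function $P$ vanishes on the microsupport of a bounded complex, then the microsupport is invariant under the Hamiltonian flow of $P$ [11, §6.5]. *This is false on every infinite-dimensional Hilbert space.*

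Let $Y$ be such a space, and take $f(y)=-\|y\|$, so that $R=1$. Consider a test function with a nonzero critical group and derivative $(\eta,\tau)$. We already know that $\tau\ge\|\eta\|$, and that the derivative is zero at interior points of $Z$.

At a boundary point with $y_0\ne0$, criterion (2.2) shows that $(\eta,\tau)$ is a nonnegative multiple of $(y_0/\|y_0\|,1)$. At the vertex, suppose that $\tau>\|\eta\|$. Then the set $B\cap\{f<u\}$ in (6.1) is a punctured ball. In infinite dimensions a punctured ball is acyclic, so all the critical groups vanish, contrary to assumption. Consequently
$$P=\tfrac12(\tau^2-\|\eta\|^2)$$
vanishes on $SS(K_Z)$.

For a unit vector $e$, the test function $t+\|y\|$ shows that the point $(e,-1)$ with covector $(e,1)$ belongs to $SS_0(K_Z)$. The flow of $P$ keeps this covector fixed and carries the point through the vertex to $(-e,1)$. That point is interior to $Z$, where the microsupport contains only the zero covector. Theorem 3 therefore cannot be strengthened to invariance under the flow.
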